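# THE PROJECTION MEDIAN AS A WEIGHTED AVERAGE: A PROOF BY SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection median of a finite nonempty multiset $P$ in $\mathbb{R}^d$ is $d$ times the expected median of the projection of $P$ onto a uniformly random line through the origin. Durocher, Leblanc, and Skala proved that it is also a weighted mean of $P$, in which each point is weighted by the probability that it supplies that median. We give a short, self-contained proof. Complete the direction of the line to a random orthonormal basis, and split the point that supplies the median into its $d$ components along that basis. The first component is the projected median. Each of the others has the same expectation, because its difference from the first is the velocity of a closed curve. The proof uses the product rule once, and needs no spherical coordinates, divergence theorem, or Gaussian integrals. It holds in every dimension, allows repeated points and degenerate position, and applies to every order statistic.

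## 1 Introduction

A set of points in $\mathbb{R}^d$ has no natural order, but each of its projections onto a line does. Durocher and Kirkpatrick [3] averaged the medians of these projections to define the *projection median* in the plane. They showed that it nearly minimizes the sum of the distances to the data and that, unlike the exact minimizer, it is stable under small perturbations. Basu et al. [1] established corresponding bounds in higher dimensions.

The definition involves a scaling factor of $d$, and it does not make clear that the result lies in the convex hull of the data. Durocher, Leblanc, and Skala [4, Theorem 2] showed that the projection median is an explicit convex combination of the data points, and derived from this an approximation algorithm and several geometric properties. They treat the plane by evaluating trigonometric integrals. For general $d$ they give a separate and longer computation in generalized spherical coordinates.

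Their theorem has two close predecessors. With the maximum in place of the median, it is Shephard's formula for the Steiner centre of a polytope [10], now commonly derived from the divergence theorem [9, Section 3]. It also corresponds to a covariance formula for normal order statistics, due to Siegel [11] for the minimum and to Rinott and Samuel-Cahn [7] for arbitrary ranks. Liu [5] derived Siegel's formula by Gaussian integration by parts. The contribution of this paper is a simpler proof, in two steps.

**A Closed Curve.** In Section 2.1, we rotate two perpendicular unit vectors through a full turn and follow the point that supplies the median along the first. Its components along the two vectors have the same average. This takes one differentiation and settles the planar case.

**Equal Shares in a Random Basis.** In Section 2.2, we show that higher dimensions require no further calculus. By the first step, all $d$ components of that point in a random orthonormal basis have the same expectation. Adding them proves the theorem and explains the factor $d$.

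Section 2.3 records the extension to other order statistics. Section 3 compares the proof with earlier arguments and identifies the ideas it shares with them.

## 2 The Two Expressions and Their Equivalence

Let $P=\{p_1,\dots,p_n\}$ be a multiset in $\mathbb{R}^d$, where $n,d\ge1$, and let $k=\lceil n/2\rceil$. Given a unit vector $u$, sort the points by increasing $\langle p_i,u\rangle$, breaking ties by index, and let $p_*(u)$ be the point in position $k$. The leftmost median of the projection $P_u$ of $P$ onto the line through the origin with direction $u$ is

$$
\operatorname{med}(P_u)=\langle p_*(u),u\rangle\,u .
$$

Let $U$ be uniformly distributed on the unit sphere $S^{d-1}$. The projection median is

$$
\mathcal{M}_{\mathrm P}(P)=d\;\mathbf{E}\big[\langle p_*(U),U\rangle\,U\big]. \tag{1}
$$

If $w_i$ is the probability that index $i$ occupies position $k$ in direction $U$, then the weighted mean of [4] is

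$$
\mathcal{M}_{\mathrm A}(P)=\sum_{i=1}^n w_i\,p_i=\mathbf{E}\big[p_*(U)\big]. \tag{2}
$$

The rule for ties affects neither expression: distinct points tie with probability zero, and ties between copies of a point only move weight among those copies. The function $p_*$ takes finitely many values, on sets described by linear inequalities, so every integrand below is bounded and measurable.

### 2.1 One Turn in Two Dimensions

Given orthonormal vectors $u,v\in\mathbb{R}^d$, rotate them through an angle $\theta$ in their own plane:

$$
u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=v\cos\theta-u\sin\theta .
$$

The derivatives with respect to $\theta$ are $u_\theta'=v_\theta$ and $v_\theta'=-u_\theta$. The points of $P$ need not lie in this plane.

**Lemma 1.** *For any orthonormal $u,v\in\mathbb{R}^d$,*

$$
\int_0^{2\pi}\langle p_*(u_\theta),v_\theta\rangle\,v_\theta\;\mathrm{d}\theta
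=\int_0^{2\pi}\langle p_*(u_\theta),u_\theta\rangle\,u_\theta\;\mathrm{d}\theta . \tag{3}
$$

*Proof.* Consider the closed curve

$$
\gamma(\theta)=\langle p_*(u_\theta),u_\theta\rangle\,v_\theta,\qquad 0\le\theta\le2\pi .
$$

It is continuous, since its scalar factor is the $k$th smallest of the continuous functions $\langle p_i,u_\theta\rangle$. The difference of two of these functions has the form $a\cos\theta+b\sin\theta$, so it vanishes either identically or at finitely many angles. Hence finitely many angles cut $[0,2\pi]$ into open intervals on which the sorted order is fixed. On each interval $p_*(u_\theta)$ is constant, and the product rule gives

$$
\gamma'(\theta)=\langle p_*(u_\theta),v_\theta\rangle\,v_\theta-\langle p_*(u_\theta),u_\theta\rangle\,u_\theta .
$$

Since $\gamma$ is continuous and piecewise smooth, the integral of $\gamma'$ is $\gamma(2\pi)-\gamma(0)=0$. $\square$

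The curve $\gamma$ is the trajectory of the projected median, turned through a right angle. When $d=2$, the two integrands in (3) sum to $p_*(u_\theta)$. Thus the average of $p_*(u_\theta)$ is twice the average projected median, which is the planar equivalence [4, Theorem 1].

### 2.2 Equivalence in Every Dimension

Let $U_1,\dots,U_d$ be a uniformly random orthonormal basis, that is, the columns of a uniformly random orthogonal matrix $Q$. We use two standard properties, which are verified for completeness after the proof:

- **(a)** For every fixed orthogonal matrix $B$, the matrices $QB$ and $Q$ have the same distribution. In particular, rotating two of the basis vectors through a fixed angle in their own plane preserves the distribution of the basis.
- **(b)** The vector $U_1$ is uniformly distributed on $S^{d-1}$.

**Theorem 2** (Durocher, Leblanc, and Skala [4])**.** *Every finite nonempty multiset $P$ in $\mathbb{R}^d$, $d\ge1$, satisfies $\mathcal{M}_{\mathrm P}(P)=\mathcal{M}_{\mathrm A}(P)$.*

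*Proof.* For $2\le j\le d$, apply Lemma 1 to $(u,v)=(U_1,U_j)$ and take expectations under the integral signs. By (a), the expectation of each integrand is the same for every $\theta$ as for $\theta=0$. Therefore

$$
\mathbf{E}\big[\langle p_*(U_1),U_j\rangle\,U_j\big]=\mathbf{E}\big[\langle p_*(U_1),U_1\rangle\,U_1\big], \tag{4}
$$

which also holds trivially for $j=1$. Expanding $p_*(U_1)$ in the basis $U_1,\dots,U_d$ gives

$$
\mathbf{E}\big[p_*(U_1)\big]
=\sum_{j=1}^d\mathbf{E}\big[\langle p_*(U_1),U_j\rangle\,U_j\big]
=d\;\mathbf{E}\big[\langle p_*(U_1),U_1\rangle\,U_1\big].
$$

By (b), the left side is $\mathcal{M}_{\mathrm A}(P)$ and the right side is $\mathcal{M}_{\mathrm P}(P)$. $\square$

Properties (a) and (b) need no theory of integration on groups. Take $d$ independent uniform unit vectors, which are almost surely linearly independent, and let the *rows* of $Q$ be their Gram–Schmidt orthonormalization. Orthogonal maps preserve the distribution of the input and commute with orthonormalization, which gives (a). By (a), $Qw$ has the distribution of $U_1$ for every fixed unit vector $w$. Hence so does $QW$, where $W$ is uniform on $S^{d-1}$ and independent of $Q$. But $QW$ is uniform for each fixed value of $Q$, which gives (b).

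### 2.3 Arbitrary Ranks

The value of $k$ played no part in the argument. Write $\mathcal{M}^{(k)}_{\mathrm P}(P)$ and $\mathcal{M}^{(k)}_{\mathrm A}(P)$ for (1) and (2) with an arbitrary position $k$. The same proof then gives the generalization in [4, Corollary 3].

**Corollary 3.** *If $P$ is a multiset of $n$ points in $\mathbb{R}^d$ and $k\in\{1,\dots,n\}$, then $\mathcal{M}^{(k)}_{\mathrm P}(P)=\mathcal{M}^{(k)}_{\mathrm A}(P)$.*

The case $k=n$ is Shephard's formula [10]. Linear combinations over $k$ give the equivalence for trimmed means. They also cover the convention that the median of an even number of values is the midpoint of the middle two.

## 3 Comparison with Earlier Arguments

**Spherical coordinates.** The proof in [4] writes out the area element of $S^{d-1}$ in $d-1$ angles and integrates by parts in the first angle, on each region where $p_*$ is constant. It then solves for an integral that reappears and cancels the boundary terms between regions. The cancellation occurs because two points have equal projections when one replaces the other as the median. We take this observation from [4], and it appears here as the continuity of $\gamma$. The coordinates, the area element, and the separate computation for higher dimensions are no longer needed.

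**The divergence theorem.** Let $h(x)$ be the $k$th smallest of the numbers $\langle p_i,x\rangle$, for $x\in\mathbb{R}^d$. This function is Lipschitz, and its gradient is $p_*(x/\|x\|)$ almost everywhere. The usual argument for the Steiner centre (see [9, Section 3], and [8, Section 5.4] for background) applies the Gauss–Green formula

$$
\int_{\|x\|\le1}\nabla h(x)\;\mathrm{d}x=\int_{S^{d-1}}h(u)\,u\;\mathrm{d}u \tag{5}
$$

with $k=n$. Formula (5) holds for all Lipschitz functions, so this argument also covers the median. It is very short once (5) is granted. However, the two sides of (5), divided by the volume of the ball, are exactly $\mathcal{M}_{\mathrm A}(P)$ and $\mathcal{M}_{\mathrm P}(P)$. The work is therefore done by the cited theorem, in a version that allows nonsmooth functions. Section 2 replaces that theorem by the fundamental theorem of calculus along one curve.

**Gaussian integration by parts.** For jointly normal $X_1,\dots,X_n$ that are almost surely distinct, with $k$th smallest value $X_{(k)}$, the formula of [7, 11] reads

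$$
\operatorname{Cov}(X_1,X_{(k)})=\sum_{i=1}^n\operatorname{Cov}(X_1,X_i)\,\mathbf{Pr}\big(X_i=X_{(k)}\big).
$$

For distinct points $p_i$ and $X_i=\langle p_i,G\rangle$, with $G$ standard normal in $\mathbb{R}^d$, its two sides are $\langle p_1,\mathcal{M}_{\mathrm P}(P)\rangle$ and $\langle p_1,\mathcal{M}_{\mathrm A}(P)\rangle$. A proof of Theorem 2 in the manner of Liu [5] first establishes Stein's identity $\mathbf{E}[h(G)G]=\mathbf{E}[\nabla h(G)]$, by integrating by parts against the normal density and checking the terms at infinity. It then returns to the sphere, using the independence of the length and direction of $G$ and the moment $\mathbf{E}\|G\|^2=d$. That proof is also short, but it relies on these special properties of an auxiliary distribution. Our proof uses no density and evaluates no moment or volume, and the constant $d$ arises by counting basis vectors.

Obtaining integral identities from rotations is itself a classical idea, and Lemma 1 can be read as integration by parts on a circle. Dai and Xu [2, Section 8] develop calculus on the sphere from rotations in coordinate planes, and Meckes [6], following Stein, uses small rotations in random planes. We have not seen the decomposition into the $d$ equal shares (4) used to prove Theorem 2 or Shephard's formula.

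## 4 Discussion and Further Directions

The two expressions for the projection median average the same random point. Expression (2) keeps all $d$ of its components, while (1) keeps one and multiplies it by $d$. More generally, (4) shows that for every $r\in\{1,\dots,d\}$,

$$
\mathcal{M}_{\mathrm P}(P)=\frac dr\;\mathbf{E}\Big[\sum_{j=1}^r\langle p_*(U_1),U_j\rangle\,U_j\Big].
$$

Sampling the cases $r=1$ and $r=d$ gives the two Monte Carlo algorithms of [4].

The proof also suggests sampling great circles instead of single directions. By (a) and (b), the average of $p_*$ over the great circle through $U_1$ and $U_2$ is an unbiased estimator of the projection median when $d\ge2$, and finding its weights is a planar problem. We leave open whether the gain in accuracy can repay the additional cost per sample.
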